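# Fat-Shattering with Free Parameters

Claude

*Autonomous unpublished manuscript*

Hush and Scovel noticed that a constant term can raise the fat-shattering dimension of a class of linear functions by more than 1. We ask how large the increase can be, for one free term or for $m$ of them, when the domain and the norm are arbitrary and the scale is held fixed. One term can take the dimension from $d$ to $2d+1$ and no further. The doubling does not repeat: with $o(d)$ terms the largest possible value is still $(2+o(1))d$. When $m$ is very large compared with $d$, it is $m+\Theta(d\log m)$.

---

In a linear space of functions each free parameter is worth one unit of VC dimension. The fat-shattering dimension of Kearns and Schapire [14] behaves differently. Hush and Scovel [13] computed it for the functions $\phi\cdot x+c$, with $|\phi|$ bounded and $c$ free, on a ball in an inner-product space. Their formula shows that the constant can be worth 2. It is natural to ask how far this effect can go. The question arises whenever a norm-bounded class $\mathscr F$ is enlarged by an $m$-dimensional space $\mathscr G$ of unpenalized functions, such as the offset of a support vector machine or the polynomial part of a spline.

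The general bounds known to us change the scale. The theorem of Attias and Kontorovich [4, Theorem 1] on aggregations, applied to the mean, gives

$$\mathrm{fat}_{\mathscr F+\mathscr G}(\gamma)\leqslant 25D\log^2(90D),\qquad D=\mathrm{fat}_{\mathscr F}(\gamma/2)+m.$$

Arguments through covering numbers [17] also lose a constant factor in $\gamma$. This loss matters, since even a convex class can have dimension $0$ at scale $\gamma$ and infinite dimension at scale $\gamma/2$. Without convexity no bound at a fixed scale exists. Indeed, consider the functions $b+c_b$ on $k$ points, where $b\in\{-1,1\}^k$ and the constants $c_b$ are more than 2 apart. They are ordered pointwise and so shatter no pair, but with a free constant they shatter all $k$ points at scale 1.

We show that convexity gives a bound at the same scale, and we find its asymptotic form for symmetric convex classes. For small $m$ the proof combines a waist inequality, in the line of Gromov [10], Klartag [15] and Akopyan and Karasev [2], with Pajor's lemma [18]. For large $m$ we start from the Borsuk–Ulam theorem. This part is related to work on topological invariants of sign matrices [8, 19], but topology alone does not give the right order. Frick, Hosseini and Vasileuski [8, Proposition 8], using the triangulations of [1], construct partial classes of VC dimension 1 on $k$ points which carry spheres of dimension about $\log^2k/\log\log k$. We get down to $\log k$ by a fixed-point argument which uses convexity a second time.

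**Definition.** A class $\mathscr F$ of real functions on $X$ *$\gamma$-shatters* a finite set $S\subset X$ if there is an $r\in\mathbb R^S$ such that, for each $b\in\{-1,1\}^S$, some $f\in\mathscr F$ satisfies $b_i(f(i)-r_i)\geqslant\gamma$ for all $i\in S$. The supremum of the sizes of such sets is $\mathrm{fat}_{\mathscr F}(\gamma)$. In *level* shattering $r$ must be constant.

Let $K(d,m)$ be the supremum of $\mathrm{fat}_{\mathscr F+\mathscr G}(\gamma)$ over all sets $X$, all nonempty convex classes $\mathscr F=-\mathscr F$ with $\mathrm{fat}_{\mathscr F}(\gamma)\leqslant d$, and all linear spaces $\mathscr G$ of dimension at most $m$. By scaling, it does not depend on $\gamma$.

Throughout, $C$ denotes an absolute constant whose value may vary.

**Theorem 1.** *Let $d,m\geqslant1$. Then*

$$K(d,1)=2d+1, \tag{1}$$

*and this value is attained by affine functions on a subset of an inner-product space. If $m\leqslant d$, then*

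$$m\leqslant K(d,m)-2d\leqslant C\sqrt{dm\log(2d/m)}. \tag{2}$$

*For each $0<\kappa\leqslant1$ there is a $c_\kappa>0$ such that*

$$K(d,m)-2d\geqslant c_\kappa\sqrt{dm},\qquad d^\kappa\leqslant m\leqslant d. \tag{3}$$

*If $m\geqslant d$, then*

$$d\lfloor\log_2(2+m/d)\rfloor\leqslant K(d,m)-m\leqslant Cd\log^3(2m/d). \tag{4}$$

*For large $m$ the lower bound in (4) has the correct order:*

$$K(d,m)-m\leqslant Cd\log m,\qquad m\geqslant e^{d^2}. \tag{5}$$

**Proof.** We take $\gamma=1$ and restrict all functions to a finite set $[k]=\{1,\dots,k\}$. Write $Q=[-1,1]^k$.

We begin with a standard reformulation (compare [16]). If $b_i(f_b(i)-r_i)\geqslant1$ for all $b$ and all $i\in S$, then the convex hull of the vectors $f_b|_S-r$ has support function at least $\|\cdot\|_1$, and so contains $[-1,1]^S$. Thus a convex class shatters $S$ exactly when its restriction to $S$ contains a translate of that cube. If the class is also symmetric, the restriction then contains the cube itself.

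For a compact symmetric convex class $\mathscr F$, define the seminorm $\|\lambda\|=\max_{f\in\mathscr F}\sum_i\lambda_if(i)$. Call $\lambda\in\mathbb R^k$ *short* if $\|\lambda\|<\|\lambda\|_1$. Comparing support functions gives two criteria.

* $\mathscr F$ shatters $S$ if and only if no short vector is supported in $S$.
* $\mathscr F+\mathscr G$ shatters $[k]$ if and only if $\mathscr G^\perp$ contains no short vector.

Compactness is no restriction, because shattering $[k]$ uses only finitely many members of $\mathscr F$ and we may pass to their symmetric convex hull.

We first prove (1). If $k\geqslant2d+2$, there are two short vectors with disjoint supports. Every nontrivial linear combination of them is short, and when $m=1$ one such combination lies in $\mathscr G^\perp$. Hence $K(d,1)\leqslant2d+1$.

For equality we use the odd regular simplex, which is extremal in [13]. Let $k=2d+1$ and $x_i=e_i-\frac1k\mathbf 1$. Let $\mathscr F$ consist of the functions $\phi\cdot x$ on these points, with $|\phi|^2\leqslant k-1/k$. A sign vector $b$ has mean $\bar b$ with $|\bar b|\geqslant1/k$. So $\phi=b-\bar b\mathbf 1$ is allowed, and $\phi\cdot x_i+\bar b=b_i$. On the other hand, the indicator vector $\lambda$ of any $d+1$ points is short, since

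$$\|\lambda\|^2=\frac{k^2-1}{k}\cdot\frac{d(d+1)}{k}=\Big(\frac{2d}{2d+1}\Big)^2(d+1)^2.$$

This proves (1).

Taking products of classes on disjoint domains gives

$$K(d+d',m+m')\geqslant K(d,m)+K(d',m'). \tag{6}$$

Since $K(0,m)\geqslant m$, it follows that $K(d,m)\geqslant2d+m$ for all $m\geqslant1$. This is the lower bound in (2). The upper bound comes from the following lemma, which does not need symmetry.

**Lemma 1.** *Let $\mathscr F$ be convex, let $\dim\mathscr G\leqslant m$, and suppose that $\mathscr F+\mathscr G$ shatters $[k]$. Let $0<\varepsilon<1$, and select each point of $[k]$ independently with probability $(1-\varepsilon)/2$. Then $\mathscr F$ shatters the selected set with probability at least $\varepsilon^m$.*

**Proof.** If $m\geqslant k$ the empty set alone has sufficient probability, so let $m<k$. We use [2, Theorem 5.4] for the cube. It states that, for $0<t<1$, every continuous map $Q\to\mathbb R^m$ has a fibre $Y$ such that $Y+tQ$ covers at least a fraction $t^m$ of the volume of $Q$.

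Choose $r$ with $r+Q\subset\mathscr F+\mathscr G$. For each vertex $b$ of $Q$ choose $g(b)\in\mathscr G$ with $r+b+g(b)\in\mathscr F$. Extend $g$ to $Q$ so that it is affine in each coordinate. By convexity,

$$r+x+g(x)\in\mathscr F,\qquad x\in Q.$$

Fix $t<\varepsilon$, and let $\chi(z)$ be $z/(\varepsilon-t)$ with every coordinate truncated to $[-1,1]$. Apply the waist inequality to $g\circ\chi$, and let $g_0$ be the value on the resulting fibre $Y$. For $U\subset[k]$ put

$$H_U=\{b\in\{-1,1\}^U:\ (r+g_0)|_U+b\in\mathscr F|_U\}.$$

Let $z$ be uniform in $Q$, and let $U=\{i:|z_i|\geqslant\varepsilon\}$. If $z\in y+tQ$ with $y\in Y$, then $\chi(y)=\operatorname{sgn}z$ on $U$, so $\operatorname{sgn}z|_U\in H_U$. Given $U$, these signs are uniform. Therefore

$$\mathbb E\,2^{-|U|}|H_U|\geqslant t^m.$$

By Pajor's lemma [18], $H_U$ shatters at least $|H_U|$ subsets of $U$. Each of them is shattered by $\mathscr F$, with $r+g_0$ in place of $r$. A uniformly random subset of $U$ has the distribution in the statement, so letting $t\uparrow\varepsilon$ completes the proof. □

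If $\mathrm{fat}_{\mathscr F}(1)\leqslant d$, the size $B$ of the selected set therefore satisfies $\Pr(B\leqslant d)\geqslant\varepsilon^m$. For $\varepsilon=1/4$ this gives $4^{-m}\leqslant4^d\,\mathbb E4^{-B}=4^d(23/32)^k$, and hence

$$k\leqslant5(d+m). \tag{7}$$

For $k>m$ and $\varepsilon=\sqrt{m/k}$, Hoeffding's inequality gives

$$k\leqslant2d+\varepsilon k+\sqrt{2km\log(1/\varepsilon)}=2d+\sqrt{km}\,\big(1+\sqrt{\log(k/m)}\big).$$

Substituting (7) on the right proves (2).

We next construct the examples for (3) and (4). The first uses the usual estimate for the Gale–Berlekamp switching game [6].

**Lemma 2.** *Let $p\geqslant2$ and $a\geqslant b\geqslant1$ be integers. Put $k=ab^{p-1}$ and $t=4^{-p}p^{-1}\sqrt{ak}$, and suppose that $pa\leqslant k$. Then $K(d',pa)\geqslant k$ for some $d'\leqslant\min(k,\ k/2-t+pa)$.*

**Proof.** Identify $[k]$ with $[a]\times[b]^{p-1}$. Let $\Gamma$ be the space of sums of functions of one coordinate, so that $\dim\Gamma\leqslant pa$. We claim that for each $S_0$ with $|S_0|\geqslant k/2-t$ there is a $g\in\Gamma$ with

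$$\sum_{i\in S_0}|g(i)|>\sum_{i\notin S_0}|g(i)|. \tag{8}$$

Let $\xi=1$ on $S_0$ and $\xi=-1$ elsewhere. Choose sign functions $u_2,\dots,u_p$ on $[b]$ at random, and then choose the best sign function $u_1$ on $[a]$. Khintchine's inequality, applied $p-1$ times, shows that for some choice

$$M:=\sum_i\xi_i\,u_1(i_1)\cdots u_p(i_p)\geqslant a(b/2)^{(p-1)/2}=2^{(1-p)/2}\sqrt{ak}.$$

Let $(s_1,\dots,s_p)$ be uniform among the sign vectors with product 1, and put $g(i)=\sum_js_ju_j(i_j)-p+2$. Any signs $v_1,\dots,v_p$ satisfy

$$\Big|\sum_jv_j-p+2\Big|=p-2-\sum_jv_j+4\cdot\mathbf 1[v_1=\dots=v_p=1].$$

It follows that

$$\mathbb E\sum_i\xi_i|g(i)|=(p-2+2^{2-p})\sum_i\xi_i+2^{2-p}M\geqslant-2pt+2^{2-p}M>0,$$

which proves the claim.

Let $V$ be a $pa\times k$ matrix in which every $pa$ columns are independent, and let $\mathscr G$ be its row space. Fix a linear map $T$ of $\mathbb R^{pa}$ onto $\Gamma$, and let $\mathscr F$ be the class with seminorm

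$$\|\lambda\|=\|\lambda-TV\lambda\|_1.$$

No vector of $\mathscr G^\perp=\ker V$ is short.

Any set of $\lceil k/2-t\rceil+pa$ points can be split into a set $S_0$ as above and a set $S_1$ of size $pa$. Take $g$ from (8). Set $\lambda=g$ on $S_0$ and $\lambda=0$ outside $S_0\cup S_1$, and choose $\lambda$ on $S_1$ so that $TV\lambda=g$. Then

$$\|\lambda\|=\|\lambda-g\|_1\leqslant\sum_{i\in S_1}|\lambda_i|+\sum_{i\notin S_0}|g(i)|<\|\lambda\|_1.$$

So no such set is shattered by $\mathscr F$, and we may take $d'=\mathrm{fat}_{\mathscr F}(1)$. □

To obtain (3), take $p=\lceil2/\kappa\rceil$, $a=\lfloor\eta m\rfloor$ and $b=\lfloor(d/a)^{1/(p-1)}\rfloor$, where $\eta>0$ is small in terms of $p$. For $d$ large in terms of $\kappa$ we have $a^p\geqslant d$, and so $b\leqslant a$. Also $2^{1-p}d\leqslant k\leqslant d$. The choice of $\eta$ ensures that $pa<m$ and $pa\leqslant t/2$. By (6),

$$K(d,m)\geqslant K(d',pa)+K(d-d',1)\geqslant k+2(d-d')\geqslant2d+t,$$

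and $t\geqslant c_\kappa\sqrt{dm}$. The finitely many remaining values of $d$ are covered by (2) after decreasing $c_\kappa$.

**Lemma 3.** *For every $n\geqslant1$ we have $K(1,2^n-1-n)\geqslant2^n-1$.*

**Proof.** The domain consists of the sign strings $v$ of length $1\leqslant|v|\leqslant n$ which end in $+1$. There are $k=2^n-1$ of them. Order them by length, breaking ties arbitrarily, and put $\eta=1/k$. Let $\mathscr F$ consist of the functions with $|f|\leqslant2$ and

$$|f(v)-\eta\,v_{|w|}f(w)|\leqslant1+\eta-\eta^3\qquad\text{whenever }w<v. \tag{9}$$

Each vector $e_v-\eta v_{|w|}e_w$ is short, so no pair is shattered.

Let $\mathscr G^\perp$ be the $n$-dimensional space of vectors of the form $x_v=\theta_{|v|}$. To see that such a vector is not short, we may assume that $\theta_a=\max_j|\theta_j|=1$. Choose signs $b_j$ with $b_j\theta_j=|\theta_j|$, let $u=(b_1,\dots,b_a)$, and set

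$$f(w)=(1-\eta^2)b_{|w|}+\eta\,\mathbf 1[w=u].$$

When $v=u$, the left side of (9) is $1-\eta^2+\eta^3\leqslant1$. Otherwise it is at most $(1-\eta^2)(1+\eta)+\eta^2=1+\eta-\eta^3$. Thus $f\in\mathscr F$. Since $\|x\|_1\leqslant k$, we get $\|x\|\geqslant(1-\eta^2)\|x\|_1+\eta\geqslant\|x\|_1$. □

Combining $d$ copies of this example by (6), with $n=\lfloor\log_2(2+m/d)\rfloor$, and using $K(0,j)\geqslant j$ for the remaining parameters, gives the lower bound in (4).

The upper bounds in (4) and (5) remain. From now on $m\geqslant d$, the class $\mathscr F$ has dimension at most $d$, and $E=\mathscr G^\perp$ contains no short vector. We must bound $n=\dim E\geqslant k-m$. We may assume $k>m$, and (7) gives $k\leqslant10m$.

Say that $y$ *conforms to* $x$ if $x_iy_i>0$ whenever $y_i\neq0$. The norm $\|\cdot\|_1$ is additive on vectors conforming to a given $x$. Hence a positive combination of short vectors conforming to $x$ is short.

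Let $\Lambda=-\Lambda$ be any finite set of short vectors such that every set of $d+1$ points supports one of them. Call a vector *reduced* if no member of $\Lambda$ conforms to it. This property depends only on the signs of the vector and survives setting coordinates to zero. On any $d+1$ points some pattern of signs $\pm1$ is not reduced. Thus the reduced vectors in $\{-1,0,1\}^k$ form a partial concept class of VC dimension at most $d$, with 0 meaning undefined.

**Lemma 4.** *There is an odd continuous map $\rho:\mathbb R^k\to\mathbb R^k$ with the following properties.*

*(i) The vector $\rho(x)$ is reduced and conforms to $x$, and $x-\rho(x)$ is a nonnegative combination of members of $\Lambda$ conforming to $x$. In particular, $\rho$ has no zero on $E\setminus\{0\}$.*

*(ii) If $W=\operatorname{supp}\rho(x)$ is nonempty, then no such combination $y$ satisfies both $|y_i|\geqslant|x_i|$ on $W$ and $|y_i|\leqslant|x_i|$ off $W$.*

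**Proof.** Let $\rho(x)$ have least Euclidean norm among the vectors $x-\sum_\Lambda t_\lambda\lambda$ with

$$t_\lambda\geqslant0,\qquad\sum t_\lambda\lambda^+\leqslant x^+,\qquad\sum t_\lambda\lambda^-\leqslant x^-.$$

Only vectors conforming to $x$ can have $t_\lambda>0$. The constraints define a nonempty polytope, which depends continuously on $x$ by Hoffman's bound [12]. So $\rho$ is continuous, and it is odd because $\Lambda=-\Lambda$. If some $\lambda\in\Lambda$ conformed to $\rho=\rho(x)$, subtracting a small multiple of it would lower the norm. If $\rho(x)=0$ and $x\neq0$, then $x$ is short. This proves (i).

For $y$ as in (ii), the combination $(1-t)(x-\rho)+ty$ is feasible for small $t>0$. Its remainder has coordinates of size at most $(1-t)|\rho_i|$ on $W$ and $O(t)$ elsewhere. Its squared norm is at most $(1-t)^2|\rho|^2+O(t^2)$, which contradicts minimality. □

**Lemma 5.** *Let $\mu$ be a probability measure on $[k]$ and let $0<\delta\leqslant1$. There is an odd continuous map $\Psi$ from the reduced vectors to a Euclidean space of dimension at most $Cd\log^3(2/\delta)$ such that $\Psi(z)\neq0$ whenever $\mu(\operatorname{supp}z)\geqslant\delta$.*

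**Proof.** We use the one-inclusion rule [11], in its form for partial classes [3]. It assigns a function $h_{J,\tau}:[k]\to\{-1,1\}$ to each $J\in[k]^{4d}$ and $\tau\in\{-1,1\}^{4d}$, with the following guarantee. If $b$ is a reduced sign vector, and $i$ and the entries of $J$ are drawn independently from a measure $\nu$ on $\operatorname{supp}b$, then $h_{J,b(J)}(i)\neq b_i$ with probability at most $d/(4d+1)<1/4$.

Let $\pi_0$ be the law of $\pm h_{J,\tau}$, where $J$ has law $\mu^{4d}$ and all signs are uniform. Put $e^D=2(2/\delta)^{4d}$ and

$$\mathscr W=\{\mathbb E_\pi h:\ \pi\text{ a probability measure with }\pi\leqslant e^D\pi_0\}.$$

This is a compact symmetric convex subset of $Q$. Call a probability measure $\nu$ *spread* if $\nu\leqslant\mu/\delta$.

Let $b$ be a reduced sign vector with $\mu(\operatorname{supp}b)\geqslant\delta$. For each spread $\nu$ on $\operatorname{supp}b$, the rule provides a $\psi\in\mathscr W$ with $\sum_i\nu_ib_i\psi_i\geqslant1/2$. By the minimax theorem a single $\psi_b\in\mathscr W$ works for all these $\nu$. We choose these so that $\psi_{-b}=-\psi_b$.

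For a reduced vector $z$, let $b(t)$ have coordinates $\operatorname{sgn}(z_i)\mathbf 1[|z_i|>t]$, and define

$$T(z)=\max_{\mu(U)\geqslant\delta}\ \min_{i\in U}|z_i|,\qquad\psi(z)=\frac1{T(z)}\int_0^{T(z)}\psi_{b(t)}\,dt.$$

The function $T$ is continuous, and it is positive exactly when $\mu(\operatorname{supp}z)\geqslant\delta$. On that set $\psi(z)$ is odd and continuous. Conditioning $\mu$ on a maximizing set $U$ shows that $\psi(z)$ belongs to the compact set

$$\mathscr W_1=\Big\{\psi\in\mathscr W:\ \sum_i\nu_i|\psi_i|\geqslant\tfrac12\text{ for some spread }\nu\Big\}.$$

We now send $\mathscr W_1$ to a set of small Gaussian width, by a variant of Maurey's sampling argument. Put $\beta=\lceil\log_2(4/\delta)\rceil$ and $N=\beta^2$. For $\psi=\mathbb E_\pi h\in\mathscr W_1$ define, coordinatewise,

$$\Phi(\psi)=(1+\psi/\beta)^N-(1-\psi/\beta)^N,\qquad P=(1+|\psi|/\beta)^N.$$

Write $|\cdot|_\mu$ for the norm of $L_2(\mu)$. By Jensen's inequality,

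$$|P|_\mu^2\geqslant\delta\Big(1+\frac1{2\beta}\Big)^{2N}\geqslant\delta2^\beta\geqslant4.$$

Since $|\Phi|\geqslant P-1$ pointwise, we get $|\Phi|_\mu\geqslant|P|_\mu/2$.

For independent $h_1,\dots,h_N$ of law $\pi$, put

$$Y=\prod_j(1+h_j/\beta)-\prod_j(1-h_j/\beta).$$

Then $\mathbb E_\pi Y=\Phi$. Since $\mathbb E_\pi(1\pm h/\beta)^2\leqslant(1+|\psi|/\beta)^2(1+1/N)$ and both products are positive, we have $\mathbb E_\pi|Y|_\mu^2\leqslant2e|P|_\mu^2\leqslant8e|\Phi|_\mu^2$.

Let $\xi$ be a standard Gaussian vector in $L_2(\mu)$, and let $Z=\langle\xi,Y\rangle/|Y|_\mu$, with $0/0=0$. For fixed $\xi$, the inequalities of Cauchy–Schwarz and Jensen give

$$\frac{\langle\xi,\Phi\rangle^2}{8e|\Phi|_\mu^2}\leqslant\mathbb E_\pi Z^2\leqslant4\log\mathbb E_\pi e^{Z^2/4}\leqslant4ND+4\log\mathbb E_{\pi_0}e^{Z^2/4}.$$

The last term does not depend on $\psi$, and its mean over $\xi$ is at most $4\log\sqrt2$. So the unit vectors $\Phi(\psi)/|\Phi(\psi)|_\mu$, for $\psi\in\mathscr W_1$, form a compact set of Gaussian width $\omega\leqslant C\sqrt{ND}$.

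By Gordon's inequality [9], a standard Gaussian matrix $A$ with $q$ rows satisfies $\mathbb E\min_v|Av|\geqslant\sqrt{q-1}-\omega$, the minimum being over this set. Hence some $A$ with at most $\omega^2+2\leqslant Cd\log^3(2/\delta)$ rows has no zero on it. Put $\Psi(z)=T(z)A\Phi(\psi(z))$, with $\Psi(z)=0$ where $T(z)=0$. □

Take $\mu$ uniform and $\delta=d/k$. Let $V$ be a $d\times k$ matrix in which every $d$ columns are independent. A nonzero vector in $\ker V$ has more than $d$ nonzero coordinates. So the odd map $x\mapsto(V\rho(x),\Psi(\rho(x)))$ has no zero on $E\setminus\{0\}$. The Borsuk–Ulam theorem gives $n\leqslant d+Cd\log^3(2k/d)$, and (4) follows.

For (5) we find a measure $\mu$ under which the support of $\rho(x)$ must be much larger. Put $\ell=\log k\geqslant d^2$ and $s=100d$. Suppose, for a contradiction, that

$$n\geqslant C_0d\ell, \tag{10}$$

where $C_0$ is a large absolute constant. In particular $s^2/n$ is as small as we wish. Delete any coordinates which vanish identically on $E$, so that now $k\leqslant e^\ell$.

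We use a change of density of the kind used by Forster [7]. Positive weights $w_i$ define an inner product $\langle x,x'\rangle_w=\sum_i w_ix_ix_i'$ on $E$. Write $x_i=\sigma_i\langle u_i,x\rangle_w$, where $u_i\in E$ is a unit vector and $\sigma_i>0$. Put $\mu_i=w_i\sigma_i^2/n$ and $a_i=\sigma_i/\mu_i$. Then

$$\sum_i\mu_i\,u_i\otimes u_i=\frac1nI. \tag{11}$$

Consequently $\mu$ is a probability measure, $\mu_i\leqslant1/n$, and $a_i=n/(w_i\sigma_i)\geqslant w_i^{-1/2}$.

Say that a pair $J=(j_1,\dots,j_s)\in[k]^s$, $\tau\in\{-1,1\}^s$ *absorbs* $i$ if there is a short vector of the form

$$a_ie_i+\sum_{l=1}^sc_l\tau_l\,a_{j_l}e_{j_l},\qquad0\leqslant c_l\leqslant1. \tag{12}$$

Let $p_i$ be the probability of this when $J$ has law $\mu^s$ and $\tau$ is uniform.

**Lemma 6.** *The weights can be chosen so that $p_i>1/100$ for every $i$.*

**Proof.** We record two estimates. First, give uniform random signs to $20d$ fixed points. By Sauer's lemma, the probability that the pattern on some $18d$ of them is reduced is at most

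$$\binom{20d}{2d}(18e)^d\,2^{-18d}\leqslant\big((10e)^2\cdot18e\cdot2^{-18}\big)^d<\tfrac15. \tag{13}$$

Second, draw $s$ or $s+1$ points from $\mu$. With probability at least $0.9$ they are distinct and at least $20d$ of them lie in a given set of measure at least $1/2$. This follows from $\mu_i\leqslant1/n$ and Chebyshev's inequality.

Take $w_i=\eta+t_i$, where $t$ ranges over the probability simplex and $0<\eta<1$ will be small. Shortness is an open condition, so the sets $O_i=\{t:p_i>1/100\}$ are open. We apply the Knaster–Kuratowski–Mazurkiewicz lemma in its form for open sets: the $O_i$ have a common point provided that every $t$ lies in some $O_i$ with $t_i>0$. Fix $t$, and let $Z=\{i:t_i=0\}$.

Suppose first that $\mu(Z)<1/2$. Draw $s+1$ points $j_l$ with uniform signs $\tau_l$. Form $z=\sum\tau_la_{j_l}e_{j_l}$, summing over the first $20d$ sample points outside $Z$. By the two estimates, with probability at least $0.72$ the vector $z-\rho(z)$ agrees with $z$ at more than $2d$ of these points. It is then short. Each point of agreement is therefore absorbed by the other $s$ sample points, once all signs are multiplied by its own. By exchangeability,

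$$(s+1)\sum_{i\notin Z}\mu_ip_i\geqslant1.44\,d.$$

Hence $p_i>1/100$ for some $i\notin Z$.

Suppose now that $\mu(Z)\geqslant1/2$, and choose $i$ with $t_i\geqslant1/k$. All weights are at most 2, so $\sigma_i$ is bounded below and $a_i$ is bounded above, independently of $t$ and $\eta$. On $Z$ we have $a_j\geqslant\eta^{-1/2}$. With probability at least $0.72$, some $\lambda\in\Lambda$ is supported on the sample points in $Z$ and conforms to their signs. The vector

$$a_ie_i+\eta^{-1/2}\lambda/\|\lambda\|_\infty$$

then has the form (12). Since $\Lambda$ is a finite set of short vectors, this vector is short when $\eta$ is small enough, uniformly in $t$. Thus $p_i\geqslant0.72$. □

Fix these weights. Enlarge $\Lambda$ by one short vector (12), and its negative, for every triple $(i,J,\tau)$ which has one. From now on $\rho$ and $\Psi$ refer to the enlarged set.

We next replace the uniform signs by those of a standard Gaussian vector $x$ in $(E,\langle\cdot,\cdot\rangle_w)$. Call $J$ *regular* if the Gram matrix $\Gamma_J$ of $u_{j_1},\dots,u_{j_s}$ is within $10^{-3}$ of the identity in Hilbert–Schmidt norm. By (11), $\mathbb E\|\Gamma_J-I\|_{HS}^2\leqslant s^2/n$. So, for any given $i$, the sample $J$ is regular and avoids $i$ with probability at least $1-10^{-3}$. A regular $J$ has distinct entries, and by Pinsker's inequality the law of $\operatorname{sgn}x|_J$ is within $10^{-3}$ of uniform in total variation.

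Put $\alpha=10^{-3}/s$. For a sign $b$, say that $J$ *serves* $(i,b)$ at $x$ if

* $J$ is regular and avoids $i$,
* $|x_j|\geqslant\alpha\sigma_j$ for all $j$ in $J$, and
* $(J,\ b\operatorname{sgn}x|_J)$ absorbs $i$.

Fix $(i,b)$, and let $p(x)$ be the $\mu^s$-measure of the samples which serve it at $x$. The second condition fails with probability at most $s\alpha=10^{-3}$. Lemma 6 therefore gives $\mathbb Ep(x)\geqslant0.007$.

Let $P_J$ be the orthogonal projection onto the span of the $u_j$ with $j$ in $J$. For regular $J$ we have $P_J\preceq2\sum_lu_{j_l}\otimes u_{j_l}$. So by (11) the numbers $c_J=\frac n{2s}\mu^s(J)$ satisfy $\sum c_JP_J\preceq I$, the sum being over regular $J$. Under this condition the geometric Brascamp–Lieb inequality (see [5]), in Gaussian form, states that

$$\mathbb E\prod_Jf_J(P_Jx)^{c_J}\leqslant\prod_J\big(\mathbb Ef_J(P_Jx)\big)^{c_J}$$

for nonnegative functions $f_J$. Let $f_J$ be $1/e$ when $J$ serves $(i,b)$, and 1 otherwise. This gives $\mathbb E\exp(-\frac n{2s}p(x))\leqslant\exp(-\frac n{4s}\mathbb Ep(x))$. By Markov's inequality,

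$$\Pr\big(p(x)<10^{-3}\big)\leqslant e^{-n/(1000s)}. \tag{14}$$

Put $q=\lceil A\ell^{3/4}\rceil$ and $L=\sqrt q+\sqrt{2\ell+2}$, where $A$ is a large absolute constant chosen before $C_0$. Take independent copies $x^1,\dots,x^q$ of $x$, and put $x(\theta)=\sum_l\theta_lx^l$. By Gaussian concentration, with probability at least $1-1/e$,

$$|x(\theta)_i|\leqslant L\sigma_i|\theta|\qquad\text{for all }i\text{ and }\theta. \tag{15}$$

Fix an $\alpha/(2L)$-net of $S^{q-1}$ with at most $(5L/\alpha)^q$ points. The logarithm of $2k(5L/\alpha)^q$ is at most $\ell$ times a constant depending on $A$. By (10), (14) and a union bound, we can choose the $x^l$ so that (15) holds and every $(i,b)$ is served, at every net point, by samples of total measure at least $10^{-3}$.

Now let $\theta\in S^{q-1}$ be arbitrary and write $x=x(\theta)$. Consider the samples which serve at a nearest net point. By (15), on each of these samples $x$ has the same signs as at the net point, and $|x_j|\geqslant\alpha\sigma_j/2$. In particular $x\neq0$, so $W=\operatorname{supp}\rho(x)$ is nonempty.

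For $i\in W$ take $b=\operatorname{sgn}x_i$. Each sample serving $(i,b)$ gives a member of $\Lambda$ conforming to $x$, namely $b$ times its vector (12). Let $y^i$ be the average of these vectors under $\mu^s$ conditioned on serving. Then $|y^i_i|=a_i$. For $j\neq i$ we have

$$|y^i_j|\leqslant10^3s\mu_ja_j=\sigma_j/\alpha,$$

and $y^i_j=0$ unless $|x_j|\geqslant\alpha\sigma_j/2$. Hence $y=L\sum_{i\in W}\mu_iy^i$ satisfies

$$|y_i|\geqslant L\sigma_i\geqslant|x_i|\quad(i\in W),\qquad|y_j|\leqslant2L\alpha^{-2}\mu(W)|x_j|\quad(j\notin W).$$

Lemma 4(ii) now forces $\mu(W)>\delta$, where $\delta=\alpha^2/(2L)$.

Apply Lemma 5 with this $\mu$ and $\delta$. The odd map $\theta\mapsto\Psi(\rho(x(\theta)))$ has no zero on $S^{q-1}$. Since $d\leqslant\sqrt\ell$, the Borsuk–Ulam theorem gives

$$A\ell^{3/4}\leqslant q\leqslant Cd\log^3(2/\delta)\leqslant C\sqrt\ell\,\log^3(2A\ell)\leqslant CA^{1/4}\ell^{3/4}.$$

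This is false for large $A$. So (10) fails, and $k-m\leqslant C_0d\log(10m)$. This establishes (5), and with it Theorem 1. □

The leading terms of these estimates can be summarized in a single formula.

**Corollary 1.** *For all $d,m\geqslant1$ we have $2d+m\leqslant K(d,m)\leqslant5(d+m)$, and*

$$\frac{K(d,m)}{2d+m}\to1\qquad\text{as }\ \frac md\to0\ \text{ or }\ \frac md\to\infty,$$

*whereas $K(d,4d)\geqslant7d$. The function $K$ is unchanged if shattering is replaced by level shattering. It is also unchanged if $\mathscr F$ must be the class of linear functionals of norm at most 1 on a subset of a normed space.*

**Proof.** The first inequalities follow from (6) and (7), and the limit from (2) and (4). The bound on $K(d,4d)$ comes from $d$ copies of Lemma 3 with $n=3$. Both $\mathscr F$ and $\mathscr F+\mathscr G$ are symmetric and convex, so whatever they shatter they shatter with $r=0$.

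For the last assertion, take an extremal example on $[k]$ and add a small multiple of $\|\cdot\|_1$ to its seminorm. This produces a norm on $\mathbb R^k$, keeps the members of $\Lambda$ short, and creates no new short vector. The dual unit ball, restricted to $\{e_1,\dots,e_k\}$, is then extremal as well. □

Two gaps remain in the second-order terms. For $m\leqslant d$ the bounds (2) and (3) differ by a factor $\sqrt{\log(2d/m)}$, and (3) requires $m$ to be at least a fixed power of $d$. For $d\leqslant m<e^{d^2}$ we do not know whether the exponent 3 in (4) can be lowered to 1.
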